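# An exponential quantum speedup for predicting the test error of wide and deep classical neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural tangent kernel has been proposed as a route to exponential quantum speedups in classical deep learning, subject to conditions on quantum memory, state preparation and readout. We prove an exponential speedup that needs none of these conditions, for the task of predicting how well a trained network will generalize. Consider an infinitely wide network trained to convergence on $n$ independent examples with $d$ independent binary components, where $n$ may be exponential in $d$. For every labeling function, a quantum algorithm estimates the test error in time polynomial in $d$ and the depth, using $O(\log n)$ evaluations of the function. Every classical algorithm needs $n^{\Omega(1)}$ evaluations. If the labeling function is given as an explicit circuit, estimation to inverse-polynomial accuracy remains classically hard under the decisional Diffie–Hellman assumption. The results hold for fully-connected networks and for a class of convolutional networks with pooling, up to the depth at which the test error becomes trivial.

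---

Whether quantum computers can offer a large advantage in classical deep learning is a central question of quantum machine learning. Zlokapa, Neven and Lloyd [1] proposed an approach through the *neural tangent kernel* (NTK) [2–4]. At infinite width, gradient descent with squared loss on $n$ examples converges to a predictor whose mean over initializations is

$$f_n(\mathbf z)=\mathbf k_{\mathbf z}^TK^{-1}\mathbf y. \tag{1}$$

Here $K$ is the NTK matrix of the training set, $\mathbf y$ holds the labels, and $\mathbf k_{\mathbf z}$ holds the kernel values between $\mathbf z$ and the training inputs. Since depth improves the conditioning of $K$ [5], they argued that Eq. 1 can be approximated in quantum time $\mathrm{polylog}(n)$.

That speedup is measured against gradient descent, and it depends on input and output conditions [6] that were checked numerically. It also faces a general obstruction. The outcome of training is unchanged when the examples are reordered, and for such problems quantum access to the stored examples reduces the number read at most quadratically [7, 8]. For the low-rank linear algebra behind many other proposals, the gap is now known to be quartic [9, 10]. This leaves the question of whether a quantum computer can determine anything exponentially faster about a standard network trained on independent examples.

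We show that it can determine the *test error*. Suppose that the labels come from a function $f:\{\pm1\}^d\to\{\pm1\}$ that can be evaluated, such as a simulator or a teacher model. Before paying for $n$ examples and a training run, one would like to know

$$R_n(f)=\mathbb E_{\mathbf z}\,\big(f(\mathbf z)-f_n(\mathbf z)\big)^2, \tag{2}$$

and how it varies with $n$, the depth $L$ and the activation function.

Our main result is an exponential separation for this problem. For every $f$, a quantum algorithm estimates $R_n(f)$ to accuracy $\epsilon+n^{-1/5}$ with $O(\epsilon^{-2}\log n)$ evaluations of $f$ and $\mathrm{poly}(d,L,1/\epsilon)$ further operations (Theorem III.2). It uses no quantum random access memory (QRAM), and its answer refers to the exact predictor of Eq. 1. When $n=2^{\Theta(d)}$, every classical algorithm needs $n^{\Omega(1)}$ evaluations of $f$, even for constant accuracy (Theorem IV.3). The advantage also persists without an oracle. A polynomial-time classical algorithm that is given a circuit for $f$ and achieves inverse-polynomial accuracy would solve the decisional Diffie–Hellman (DDH) problem (Theorem IV.6).

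The closest earlier algorithm is that of Yamasaki et al. [11], who diagonalize translation-invariant kernels with the quantum Fourier transform in order to sample random features. Their speedup is relative to known classical methods. Spectral sampling also gives query advantages in property testing, including tests of low Hermite degree [12], juntas [13] and Fourier dimension [14]. Other exponential advantages for learning from classical data concern a specially designed concept class [15], a comparison with gradient-based learners [16], or memory [17]. Our algorithm applies to all targets of a fixed classical learner, and our lower bound applies to all classical algorithms. To our knowledge, no such separation was known for the outcome of training a network on independent examples.

## Neural tangent kernel framework

Training and test inputs are determined by independent uniform strings $\mathbf z\in\{\pm1\}^d$. We consider two architectures, each with $L$ hidden layers of infinite width.

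The *fully-connected* network receives the unit vector $\mathbf x=\sum_j\sqrt{v_j}\,z_j\mathbf u_j$. The $\mathbf u_j$ are orthonormal, and the known variances $v_j\ge0$ sum to one, so the input covariance is arbitrary. Coordinates with $v_j=0$ are invisible to the network and model label noise. We call $q=1/\sum_jv_j^2$ the effective dimension.

The *convolutional* network applies one fully-connected network to each of the $d$ cyclic patches $\mathbf x^{(a)}=(z_{a+1},\dots,z_{a+q})/\sqrt q$, where $q\le d/4$, and averages the outputs. It therefore consists of a convolution with filter size $q$, then $L-1$ convolutions with filter size one, then global average pooling.

As in [1, 5], the activation $\sigma$ has mean zero and variance one under a standard Gaussian $X$. We set $\mu=1-(\mathbb E[X\sigma(X)])^2$ and $\chi=\mathbb E[\sigma'(X)^2]$, and assume $0<\mu<1$ and $\chi<\infty$. A network is *admissible* if $\sigma$ is the normalized ReLU and $L\geq1$, or if $\sigma$ is any such activation and $L\ge C_\sigma\log\log n$. For a small absolute constant $c>0$, we take

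$$d^{1/c}\le n\le e^{cq}. \tag{3}$$

Below this range, the network can simply be trained in time polynomial in $d$ and $L$.

The NTK is a power series in inner products of the inputs. On random data its high-degree terms act as a ridge $r>0$, an effect known from high-dimensional kernel regression [18]. Its low-degree terms define an operator $\Lambda$ on functions of $\mathbf z$. Define $\kappa>0$ and $\gamma$ by

$$\kappa=r+\operatorname{tr}\frac{\kappa\Lambda}{\kappa+n\Lambda},\qquad \gamma=\operatorname{tr}\frac{n\Lambda^2}{(\kappa+n\Lambda)^2}. \tag{4}$$

With high probability over the training set, $R_n(f)$ is within $n^{-1/5}$ of

$$E_n(f)=\frac1{1-\gamma}\Big\langle f,\frac{\kappa^2}{(\kappa+n\Lambda)^2}f\Big\rangle . \tag{5}$$

This formula comes from statistical physics [19, 20]. Misiakiewicz and Saeed [21] proved it under concentration assumptions, which they verified for inner-product kernels at polynomial sample sizes. We need it at exponential sample sizes and with pooling, so Section II of the Supplementary Information gives a direct proof in that range.

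## Quantum algorithm

Eq. 5 is an average over the spectral measure of $f$ with respect to $\Lambda$. The relevant eigenvalues are of order $\kappa/n$, so a generic quantum linear systems algorithm would take time polynomial in $n$ to resolve them.

The structure of the NTK avoids this cost. For the fully-connected network, the eigenfunctions of $\Lambda$ are the parities $z^S=\prod_{j\in S}z_j$ [22], and the eigenvalue $\lambda_S$ can be computed from $S$ by classical arithmetic. Fourier sampling [23] draws $S$ with probability $\hat f(S)^2$ using one evaluation of $f$. Pooling adds one projection onto shift-invariant functions.

> **Algorithm 1.** Predicting the test error of a wide and deep neural network.
>
> 1. Estimate $\kappa$ and $\gamma$ classically. They do not depend on $f$.
> 2. Repeat $O(\epsilon^{-2}\log n)$ times:
>    - Prepare $|f\rangle=2^{-d/2}\sum_{\mathbf z}f(\mathbf z)|\mathbf z\rangle$.
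>    - For the convolutional network, measure the projector onto shift-invariant states. If the outcome is negative, record $\lambda=0$ and begin the next repetition.
>    - Apply a Hadamard gate to each qubit, measure a set $S$, and record $\lambda=\lambda_S$.
> 3. Output the mean of $(1-\gamma)^{-1}\kappa^2/(\kappa+n\lambda)^2$ over the recorded values.

State preparation involves no post-selection, and the readout is the mean of a bounded random variable. The quantum measurements do not depend on $n$, $L$ or $\sigma$. One batch of measurements therefore serves $N$ choices of these parameters, at the cost of a factor $O(\log N)$ in the batch size.

## Classical hardness

For isotropic inputs, $\lambda_S$ falls by a large factor whenever $|S|$ increases by two. Among degrees of a given parity, the network learns the components of $f$ below some degree $p_*$ and misses those above it. If $q=\Theta(\log n)$, then $p_*=\Theta(\log n)$ at every admissible depth $L\le(1-\eta)L_*$, where $\eta>0$ is fixed and

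$$L_*=\frac{\log n}{\log\big(\chi/(1-\mu)\big)}. \tag{6}$$

Predicting the test error is then at least as hard as estimating the Fourier weight of a Boolean function above a given degree.

We prove two hardness results for that problem. The first uses two random functions whose spectra lie differently about the threshold, although their two-point correlations agree to exponential precision. The second arranges for the Fourier sample of an explicit circuit to contain Kitaev's phase estimates [24] for four group elements. A linear change of variables makes the *size* of the sample encode a quadratic form in the phases. The form vanishes identically exactly when the four elements are a Diffie–Hellman tuple.

The depth in Eq. 6 is sharp. For $L\ge(1+\eta)L_*$ the test error is $1-o(1)$ for every target (Corollary II.3). This includes the depth $L_{\rm conv}\ge 8\mu^{-1}\log n\ge16L_*$ studied in [1], although the sign of the vanishing output can still be informative there.

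Coherent evaluation of $f$ is also necessary. A quantum algorithm that only has QRAM access to the training set needs $n^{\Omega(1)}$ queries (Corollary IV.4).

## Outlook

A quantum computer can determine how well a wide classical network will generalize in time polylogarithmic in the size of its training set, and a classical computer cannot. The algorithm returns the test error, and does not return weights or individual predictions.

The result has several limitations. It concerns the kernel regime and inputs with independent binary components. The constant $c$ and the exponent in the lower bound are small and have not been optimized. The algorithm works for every target, but the hard targets are constructed. Natural next cases are Gaussian inputs, for which Hermite sampling is available [12], and networks with many layers of small overlapping filters, such as the Myrtle network examined in [1].

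---

# Supplementary information

## I. Properties of the neural tangent kernel

### A. Preliminaries

Logarithms are natural unless a base is given, and $n$ is sufficiently large. Constants may depend on $\sigma$ unless they are called absolute. Inner products and norms of functions refer to the uniform probability measure on $\{\pm1\}^d$. Put $\delta_{\mathbf z}=2^d\mathbf 1_{\mathbf z}$, so that $\langle\delta_{\mathbf z},g\rangle=g(\mathbf z)$. An operator $A$ has kernel $A(\mathbf z,\mathbf z')=\langle\delta_{\mathbf z},A\delta_{\mathbf z'}\rangle$, and $\operatorname{tr}A=\mathbb E_{\mathbf z}A(\mathbf z,\mathbf z)$.

The dual activation [25] is $\hat\sigma(\rho)=\sum_{p\ge1}b_p\rho^p$, where $b_p$ is the square of the $p$th Hermite coefficient of $\sigma$. We assume that the $b_p$ are computable in polynomial time. They satisfy $\sum_pb_p=1$, $b_1=1-\mu$ and $\sum_ppb_p=\chi\ge1+\mu$. For the normalized ReLU, $b_p=\Theta(p^{-5/2})$ for even $p$.

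With $\rho_0=\rho$ and $\rho_{j+1}=\hat\sigma(\rho_j)$, the fully-connected NTK at inner product $\rho$ is [2, 4]

$$\Theta_L(\rho)=\sum_{h=0}^L\rho_h\prod_{j=h}^{L-1}\hat\sigma'(\rho_j),\qquad \chi^L\le\Theta_L(1)\le\frac{\chi^{L+1}}{\chi-1}. \tag{S1}$$

Rescaling does not change Eq. 1, so we use $\hat k(\rho)=\Theta_L(\rho)/\Theta_L(1)=\sum_pc_p\rho^p$. The $c_p$ are nonnegative and sum to one. The kernels of the two architectures are

$$\hat k\Big(\sum_jv_jz_jz_j'\Big)\qquad\text{and}\qquad\frac1{d^2}\sum_{a,b}\hat k\big(\mathbf x^{(a)}\cdot\mathbf x'^{(b)}\big). \tag{S2}$$

Let $D=\lceil\beta\log n\rceil$, where the absolute constant $\beta$ is fixed in Theorem II.2, and let $\tau=\sum_{p>D}c_p$. The operator $\Lambda$ has kernel (S2) with $\hat k$ truncated to degrees at most $D$. It is positive semidefinite, its range consists of polynomials of degree at most $D$, and $\Lambda(\mathbf z,\mathbf z)\le1$. The ridge is $r=\tau$ for the fully-connected network and $r=\tau/d$ for the convolutional network.

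### B. Weight of the high-degree terms

**Lemma I.1.** *We have $1-\tau\le(L+1)D^{O(1)}((1-\mu)/\chi)^L$. In particular, $\tau\ge1/2$ when $L\ge C_\sigma\log\log n$. For the normalized ReLU, $\tau=\Omega(D^{-1/2})$ at every depth.*

*Proof.* For $0\le\rho<1$ we have $\hat\sigma(\rho)\le(1-\mu)\rho+\mu\rho^2$, and hence

$$\frac{\rho_{j+1}}{1-\rho_{j+1}}\le\frac{\rho_j}{1-\rho_j}\cdot\frac{1-\mu+\mu\rho_j}{1+\mu\rho_j}\le\frac1{1+\mu}\cdot\frac{\rho_j}{1-\rho_j}.$$

Starting from $\rho=1-1/(2D)$, this gives $\sum_j\rho_j=O(\log D)$. Since $\hat\sigma(\rho)\le\rho\hat\sigma'(\rho)$ and $\hat\sigma'(\rho)\le1-\mu+\chi\rho$,

$$\Theta_L(\rho)\le(L+1)\prod_{j<L}\hat\sigma'(\rho_j)\le(L+1)(1-\mu)^L\exp\Big(\frac\chi{1-\mu}\sum_j\rho_j\Big).$$

The first bound follows from $1-\tau\le\rho^{-D}\hat k(\rho)\le2\hat k(\rho)$.

The term $h=0$ of Eq. S1 has coefficient mass at least $\chi^{L-1}\sum_{p>D}pb_p$ above degree $D$. Dividing by $\Theta_L(1)$ gives the ReLU bound. ∎

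### C. Eigenvalues of the NTK

For the fully-connected network, expanding $\exp(t\sum_jv_jz_jz_j')$ shows that $\Lambda z^S=\lambda_Sz^S$, where

$$\lambda_S=\sum_{p\le D}c_p\,p!\,[t^p]\prod_{j\in S}\sinh(v_jt)\prod_{j\notin S}\cosh(v_jt),\qquad\sum_S\lambda_S=1-\tau. \tag{S3}$$

When there are $q$ coordinates of variance $1/q$, we write $\lambda_p$ for the common eigenvalue of the sets of size $p$.

For the convolutional network, let $\Lambda_0$ be the average of the $d$ fully-connected operators attached to the patches. Its eigenvalue on $z^S$ is $\lambda_S=N_S\lambda_{|S|}/d$, where $N_S$ counts the patches containing $S$. Let $\Pi$ average over cyclic shifts. Then $\Pi$ commutes with $\Lambda_0$, and Eq. S2 gives $\Lambda=\Lambda_0\Pi$.

No nonempty subset of a patch is invariant under a nontrivial shift, because a coset of a nontrivial subgroup of $\mathbb Z_d$ does not fit in an interval of length $d/2$. Every nonempty $S$ with $\lambda_S>0$ therefore has an orbit of size $d$. For any function $\varphi$ with $\varphi(0)=0$, this gives

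$$\operatorname{tr}\varphi(\Lambda)=\varphi(\lambda_\emptyset)+\frac1d\sum_{S\ne\emptyset}\varphi(\lambda_S). \tag{S4}$$

**Lemma I.2 (Nearly constant diagonal).** *For both architectures, every $A=\varphi(\Lambda)$ with $\varphi(0)=0$ satisfies*

$$\mathbb E_{\mathbf z}\big(A(\mathbf z,\mathbf z)-\operatorname{tr}A\big)^2\le r^{-2}\operatorname{tr}A^2. \tag{S5}$$

*Proof.* In the fully-connected case the diagonal is constant. In the convolutional case,

$$A(\mathbf z,\mathbf z)-\operatorname{tr}A=\frac1d\sum_{t\ne0}\ \sum_{S\ne\emptyset}\varphi(\lambda_S)\,z^{S\triangle(S+t)}.$$

Fix $t\ne0$. The map $S\mapsto S\triangle(S+t)$ is injective on the subsets of one patch, since two sets with the same image differ by a shift-invariant set. It is thus at most $d$-to-one on the sets that contribute. The inner sum has squared norm at most $d\sum_{S\ne\emptyset}\varphi(\lambda_S)^2\le d^2\operatorname{tr}A^2$, and $d\le1/r$. ∎

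**Definition (Exponential regime).** Fix $0<\xi\le c$ and $0<\eta<1$. Let $q\to\infty$ and $n=\lfloor e^{\xi q}\rfloor$. The network is admissible and has depth $L\le(1-\eta)L_*$. It is either fully-connected with $d=q$ and $v_j=1/q$, or convolutional with $d=4q$. In this regime, constants may also depend on $\xi$ and $\eta$.

**Lemma I.3 (Decay of eigenvalues).** *In the exponential regime, $\lambda_{p+2}\le\lambda_p/100$ for every $p$. Moreover, $n\lambda_p\ge n^{\eta/2}$ for some $p=\Omega(\log n)$.*

*Proof.* Let $N(j,p)$ count the words of length $j$ over $[q]$ whose letters of odd multiplicity form a fixed set $S$ of size $p$. Then $\lambda_p=\sum_{j\le D}c_jN(j,p)q^{-j}$, which vanishes for $p>D$.

Take distinct $a,b\notin S$ and a word whose odd letters are $S\cup\{a,b\}$. Replacing the first $b$ by $a$ gives a word whose odd letters are $S$. The original data are recovered from the changed position and $b$, so

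$$(q-p)(q-p-1)N(j,p+2)\le j(q-p-1)N(j,p).$$

Thus $\lambda_{p+2}\le\lambda_pD/(q-D)\le\lambda_p/100$ when $c$ is small.

For the second claim, use the term $h=L$ of Eq. S1. For ReLU, its coefficient of $\rho^p$ is at least $(1-\mu)^{L-1}b_p$. For a general activation, choose $j\ge2$ with $b_j>0$. If $p=j^i$ with $i\le L$, we may select degree $j$ in the first $i$ compositions and degree one in the others. This gives a coefficient of at least $(1-\mu)^Lb_j^p$. Admissibility ensures $i\le L$ whenever $p\le D$.

In either case there is a constant $C$ with the following property. For each $0<\alpha<\beta$, some $p\in[\alpha C^{-1}\log n,\ \alpha\log n]$ satisfies

$$c_p\ge C^{-p}\big((1-\mu)/\chi\big)^L\ge C^{-p}n^{\eta-1}.$$

Therefore $n\lambda_p\ge nc_p\,p!/q^p\ge n^\eta(p/(Ceq))^p$, which is at least $n^{\eta/2}$ for small enough $\alpha$. ∎

## II. Approximations of the test error

The first equation in Eq. 4 reads $r/\kappa+\operatorname{tr}\Lambda(\kappa+n\Lambda)^{-1}=1$. Its left side decreases in $\kappa$, and the unique root lies in $[r,r+\operatorname{tr}\Lambda]$. Put $H=\kappa\Lambda(\kappa+n\Lambda)^{-1}$. Since $\|H\|\le\kappa/n$,

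$$\gamma=\frac{n\operatorname{tr}H^2}{\kappa^2}\le\frac{\operatorname{tr}H}\kappa=1-\frac r\kappa. \tag{S6}$$

For the fully-connected network, $\kappa\le1$. For the convolutional network, Eq. S4 gives $\kappa\le\tau/d+\kappa/n+(1-\tau)/d$, so $\kappa\le2/d$. In both cases $1-\gamma\ge\tau/2$.

### A. Low-degree kernel with a ridge

In this subsection, $z_1,\dots,z_n$ denote the training points, and $z,z'$ denote fresh uniform points. We use three standard inequalities, with $p\geq 2$.

1. *Hypercontractivity* [26]. A polynomial $g$ of degree at most $k$ on the cube satisfies $\|g\|_p\le(p-1)^{k/2}\|g\|_2$.
2. *Burkholder's inequality* [27], applied to a Doob martingale. If $X^{(i)}$ does not depend on $z_i$, then $\|X-\mathbb E_{z_1,\dots,z_n}X\|_p\le C_p\big(\sum_i\|X-X^{(i)}\|_p^2\big)^{1/2}$.
3. *Covariance concentration* [28]. Let $Y_1,\dots,Y_n$ be i.i.d. vectors in any finite dimension, with $\|Y_i\|^2\le n/t$ and $\|\mathbb EY_iY_i^T\|\le1$. Then $\|\frac1n\sum_iY_iY_i^T-\mathbb EY_1Y_1^T\|\le1/2$, except with probability $O(n^2)e^{-\Omega(t)}$.

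**Lemma II.1 (Test error of ridge regression).** *Let $\Lambda\succeq0$ have range in the polynomials of degree at most $D$, and suppose that it satisfies $\Lambda(z,z)\le1$ and Eq. S5, with $0<r\le1$. Let $K_0=(\Lambda(z_i,z_j))_{ij}$ and $y_i=f(z_i)$, where $|f|\le1$. Put*

$$h=\sum_i\big((K_0+r)^{-1}\mathbf y\big)_i\,\Lambda\delta_{z_i},\qquad B=2^Dr^{-1}\log n.$$

*Then $\mathbb E\big|\|f-h\|^2-E_n(f)\big|\le B^Cn^{-1/2}$ for an absolute constant $C$.*

*Proof.* Write $X\prec a$, or $X=O_\prec(a)$, if $(\mathbb E|X|^p)^{1/p}\le B^{C_p}a$ for each fixed $p$, with $C_p$ depending only on $p$. By Hölder's inequality, these bounds multiply. The argument is a leave-one-out computation.

*Step 1: basic bounds.* Let $\phi_i=\Lambda^{1/2}\delta_{z_i}$ and $G=\sum_i\phi_i\phi_i^T$. Define

$$V=r\Lambda^{1/2}(r+G)^{-1}\Lambda^{1/2},\qquad s(z)=r+V(z,z)\in[r,2],\qquad e=f-h.$$

Apply inequality 3 to $Y_i=(\Lambda+t/n)^{-1/2}\phi_i$ with $t\ge1$. Outside the exceptional event, $n\Lambda\preceq2G+t\preceq(2t/r)(G+r)$, and so $\|V\|\le2t/n$. Integrating the tail gives $\|V\|\prec1/n$.

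Since $h=\Lambda^{1/2}(r+G)^{-1}\sum_iy_i\phi_i$, we have $\|h\|^2\le n\|V\|/r$. Also $\|V\delta_z\|^2\le\|V\|V(z,z)\le\|V\|$. The functions $h$, $V\delta_z$ and $Ve$ have degree at most $D$, so hypercontractivity yields

$$e(z)\prec1,\qquad V(z,z')\prec n^{-1/2},\qquad(Ve)(z)\prec n^{-1}. \tag{S7}$$

A superscript $(i)$ will mean that $z_i$ is removed from the training set. The same bounds hold with one or two points removed, and a removed point may then serve as a fresh point.

Define the function $\alpha_i=e^{(i)}/s^{(i)}$. The Sherman–Morrison formula gives

$$V(z,z')=V^{(i)}(z,z')-\frac{V^{(i)}(z,z_i)V^{(i)}(z_i,z')}{s^{(i)}(z_i)},\qquad e=e^{(i)}-\alpha_i(z_i)V^{(i)}\delta_{z_i}, \tag{S8}$$

and $((K_0+r)^{-1}\mathbf y)_i=e(z_i)/r=\alpha_i(z_i)$. It follows that $s(z)-s^{(i)}(z)\prec1/n$ and

$$\|e\|^2-\|e^{(i)}\|^2=-2\alpha_i(z_i)(V^{(i)}e^{(i)})(z_i)+\alpha_i(z_i)^2\|V^{(i)}\delta_{z_i}\|^2\prec1/n.$$

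Let $\bar s$ be the mean of the function $s$ over training sets. By inequality 2,

$$s(z)-\bar s(z)\prec n^{-1/2},\qquad\|e\|^2-\mathbb E\|e\|^2\prec n^{-1/2}. \tag{S9}$$

*Step 2: an identity for the residual.* Let $u$ be a deterministic function with values in $[1/2,1/r]$, also regarded as a multiplication operator. Set

$$H_u=(1+n\Lambda u)^{-1}\Lambda=\Lambda^{1/2}(1+n\Lambda^{1/2}u\Lambda^{1/2})^{-1}\Lambda^{1/2}.$$

Then $0\preceq H_u\preceq\Lambda$ and $nH_uuH_u\preceq H_u$. Hence $\|H_u\|\le2/n$ and $\|H_u\delta_z\|^2\le2/n$. In particular $H=H_{1/\kappa}$ has $\operatorname{tr}H^2\le2/n$ and $\operatorname{tr}H^4\le8/n^3$.

Put $\zeta_i=\alpha_i(z_i)\delta_{z_i}-\alpha_i$, which has mean zero over $z_i$. Rearranging $f-e=\Lambda\sum_i\alpha_i(z_i)\delta_{z_i}$ gives

$$e=(1+n\Lambda u)^{-1}f-H_u\sum_i\zeta_i-H_u\sum_i(\alpha_i-ue). \tag{S10}$$

This identity holds for every target $f$.

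*Step 3: $s$ is close to $\kappa$.* Apply Eq. S10 with $u=1/\bar s$ to the target $\Lambda\delta_z$, whose residual is $V\delta_z$. For this target, Eqs. S7–S9 give $\|\alpha_i-ue\|\prec1/n$. Pair the identity with $\delta_z$ and average over training sets. The $\zeta_i$ vanish in expectation, and the last sum contributes $O_\prec(n\cdot n^{-1/2}\cdot n^{-1})$. Therefore

$$\bar s(z)=r+H_{1/\bar s}(z,z)+O_\prec(n^{-1/2}).$$

Consider $\Psi(z)=u(z)(r+H_u(z,z))-1$ as a function of $\log u$, which ranges over a convex set. We have just shown that $\|\Psi\|\prec n^{-1/2}$ at $u=1/\bar s$. The same holds at $u=1/\kappa$, by Eqs. 4 and S5.

Since $\mathrm dH_u=-nH_u(\mathrm du)H_u$, the Jacobian of $\Psi$ is multiplication by $u(z)(r+H_u(z,z))$ minus the operator with kernel $nu(z)H_u(z,z')^2u(z')$. That kernel is symmetric and nonnegative. Its average over $z'$ is at most $u(z)H_u(z,z)$, because $nH_uuH_u\preceq H_u$. By diagonal dominance, the Jacobian is at least $r/2$ as a quadratic form.

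It follows that $\|\log\bar s-\log\kappa\|\prec n^{-1/2}$, and hence $\|\bar s-\kappa\|\prec n^{-1/2}$. Since $\bar s$ has degree at most $2D$, hypercontractivity and Eq. S9 give $s(z)-\kappa\prec n^{-1/2}$.

*Step 4: the mean error.* Return to the target $f$ and take $u=1/\kappa$. By Step 3 and Eq. S8, $\alpha_i(z)-e(z)/\kappa\prec n^{-1/2}$. The last term of Eq. S10 thus has norm $O_\prec(n^{-1/2})$. The first term is deterministic and the second has mean zero, so

$$\mathbb E\|e\|^2=(1-\gamma)E_n(f)+\sum_{i,j}\mathbb E\langle H\zeta_i,H\zeta_j\rangle+O_\prec(n^{-1/2}). \tag{S11}$$

A diagonal term equals $\mathbb E[\alpha_i(z)^2H^2(z,z)]-\mathbb E\|H\alpha_i\|^2$. By Eq. S5, $nH^2(z,z)$ is within $O_\prec(n^{-1/2})$ of $\kappa^2\gamma$ in $L^2$. The diagonal terms therefore sum to $\gamma\,\mathbb E\|e\|^2+O_\prec(n^{-1/2})$.

For $i\ne j$, let $\alpha_i^{(j)}$ and $\zeta_i^{(j)}$ be defined with $z_j$ also removed. Averaging first over $z_i$ or $z_j$ shows that

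$$\mathbb E\langle H\zeta_i,H\zeta_j\rangle=\mathbb E\big\langle H(\zeta_i-\zeta_i^{(j)}),\,H(\zeta_j-\zeta_j^{(i)})\big\rangle.$$

Here $\zeta_i-\zeta_i^{(j)}=w_{ij}(z_i)\delta_{z_i}-w_{ij}$ with $w_{ij}=\alpha_i-\alpha_i^{(j)}$. By Eq. S8, both $w_{ij}(z_i)$ and $\|w_{ij}\|$ are $O_\prec(n^{-1/2})$.

Expanding the inner product gives four terms. Each is bounded by two such factors times one of $|H^2(z_i,z_j)|$, $\|H^2\delta_{z_i}\|$, $\|H^2\delta_{z_j}\|$ and $\|H^2\|$. Each of these has root mean square $O(n^{-3/2})$. An off-diagonal term is thus $O_\prec(n^{-5/2})$, and their sum is $O_\prec(n^{-1/2})$.

Substitute into Eq. S11 and divide by $1-\gamma\ge r/2$. This gives $\mathbb E\|e\|^2=E_n(f)+O_\prec(n^{-1/2})$, and Eq. S9 completes the proof. ∎

### B. The exact NTK

**Theorem II.2 (Test error of the trained network).** *There are absolute constants $\beta,c>0$ with the following property. For every admissible network satisfying Eq. 3 and every $f:\{\pm1\}^d\to\{\pm1\}$, with probability at least $1-n^{-1/5}$ the matrix $K$ is invertible and $|R_n(f)-E_n(f)|\le n^{-1/5}$.*

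*Proof.* Take $\beta=1/(100C)$, with $C\ge1$ from Lemma II.1, and $c=e^{-10/\beta}/20$. By Lemma I.1 and $d\le n^c$, we have $r\ge n^{-1/4}$ and $B^C\le n^{1/20}$. Markov's inequality gives $\big|\|f-h\|^2-E_n(f)\big|\le n^{-1/5}/2$, except with probability $2n^{-1/4}$. It remains to compare $h$ with $f_n$.

The inner product of two independent inputs or patches is a weighted sum of independent signs, with squared weights summing to $1/q$. The same is true for two different patches of one input. Indeed, a relation among the signs $z_{a+j}z_{b+j}$ would give a nonempty shift-invariant subset of a patch.

By Hoeffding's inequality, each such inner product exceeds $e^{-5/\beta}$ in magnitude with probability at most $2n^{-10}$. When it does not, the terms of $\hat k$ above degree $D$ contribute at most $n^{-5}$. A union bound over at most $(nd)^2$ pairs gives $\|K-K_0-r\|\le n^{-4}$, except with probability $O(n^{-6})$.

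On this event $\|K^{-1}\|\le2/r$, and

$$\|K^{-1}\mathbf y\|_1\le2n/r,\qquad\|K^{-1}\mathbf y-(K_0+r)^{-1}\mathbf y\|_1\le2n^{-3}/r^2.$$

The same tail bound shows that the $i$th entry of $\mathbf k_{\mathbf z}$ differs from $\Lambda(\mathbf z,\mathbf z_i)$ by $O(n^{-5})$ in $L^2$ over $\mathbf z$. Hence $\|f_n-h\|\le n^{-2}$. Since $E_n(f)\le2/\tau=O(\sqrt{\log n})$, the theorem follows. ∎

**Corollary II.3 (Excessive depth).** *If the depth condition of the exponential regime is replaced by $L\ge(1+\eta)L_*$, then for every $f$ we have $|R_n(f)-1|=o(1)$ with probability $1-o(1)$.*

*Proof.* Lemma I.1 gives $n\operatorname{tr}\Lambda\le n(1-\tau)\le n^{-\eta/2}$, while $\kappa\ge r=\Omega(1/\log n)$. Thus $\gamma\to0$ and $E_n(f)\to1$. ∎

## III. Quantum algorithm

### A. Classical precomputation

**Lemma III.1.** *For an admissible network satisfying Eq. 3, any $\lambda_S$ can be computed to $t$ bits in time $\mathrm{poly}(d,L,t)$. The numbers $\kappa$ and $\gamma$ can be estimated to accuracy $\epsilon$, with probability $0.999$, in classical time $\mathrm{poly}(d,L,1/\epsilon)$.*

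*Proof.* Because $\hat\sigma(0)=0$, the coefficients $c_1,\dots,c_D$ are obtained by evaluating Eq. S1 on power series truncated at degree $D\le d$. They determine $\tau$ and $r$. Eq. S3 then gives $\lambda_S$ through products of truncated series. Polynomially many bits suffice throughout.

We can also sample $S$ with probability $\lambda_S/(1-\tau)$. Choose $p\le D$ with probability proportional to $c_p$, draw $p$ independent coordinates with probabilities $v_j$, and keep those drawn an odd number of times. For the convolutional network, first choose a uniform patch and draw uniformly within it.

By Eqs. S3 and S4, $\operatorname{tr}\varphi(\Lambda)$ is the expectation of $(1-\tau)\varphi(\lambda_S)/\lambda_S$ under this distribution. In the convolutional case, nonempty sets receive an additional factor $1/d$. For $\varphi(\lambda)=\lambda/(\kappa+n\lambda)$ and for $\varphi(\lambda)=n\lambda^2/(\kappa+n\lambda)^2$, the random variable lies in $[0,1/r]$. Both traces can therefore be estimated by sampling, since $1/r\le\mathrm{poly}(d)$.

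On $[r,2]$, the function $r/\kappa+\operatorname{tr}\Lambda(\kappa+n\Lambda)^{-1}$ has slope at most $-r/4$. Bisection with evaluations of accuracy $\epsilon'$ thus locates $\kappa$ to accuracy $O(\epsilon'/r)$. Finally, $\gamma$ is $O(r^{-2})$-Lipschitz in $\kappa$. ∎

### B. Spectral sampling and readout

**Theorem III.2 (Quantum prediction of the test error).** *Consider an admissible network satisfying Eq. 3, any $f:\{\pm1\}^d\to\{\pm1\}$, and $0<\epsilon<1$. With probability at least $0.99$ over the algorithm and an independent training set, Algorithm 1 outputs a number within $\epsilon+n^{-1/5}$ of $R_n(f)$. It uses $O(\epsilon^{-2}\log n)$ quantum queries to $f$ and $\mathrm{poly}(d,L,1/\epsilon)$ other operations. If $L\ge C_\sigma\log\log n$, then $O(\epsilon^{-2})$ queries suffice.*

*Proof.* One query prepares $|f\rangle$. Hadamard gates followed by a measurement return $S$ with probability $\hat f(S)^2$.

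For the convolutional network, first adjoin a uniform superposition over $t\in\mathbb Z_d$, shift the input qubits by $t$, and test whether the added register is still uniform. Acceptance leaves the unnormalized state $\Pi|f\rangle$, on which $\Lambda$ acts as $\Lambda_0$. Rejection has probability $\|(1-\Pi)f\|^2$, and this component of $f$ lies in the kernel of $\Lambda$.

In both cases the recorded $\lambda$ follows the spectral measure of $f$ with respect to $\Lambda$. The quantity averaged in the last step has mean $E_n(f)$ and lies in $[0,2/\tau]$. Hence $O(\tau^{-2}\epsilon^{-2})$ repetitions give accuracy $\epsilon/2$ with probability $0.999$, and Lemma I.1 gives the query counts.

The averaged quantity is $\mathrm{poly}(1/r)$-Lipschitz in $\kappa$, $\gamma$ and $n\lambda$ near their true values. Lemma III.1 therefore supplies these with total error $\epsilon/2$ in the stated time. Theorem II.2 completes the proof. ∎

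## IV. Classical hardness

Throughout this section we work in the exponential regime. For $F:\{\pm1\}^m\to\{\pm1\}$, let $W^{>t}[F]=\sum_{|S|>t}\hat F(S)^2$.

### A. Reduction from Fourier weight

**Lemma IV.1.** *There are $p_*=\Omega(\log n)$ and $\theta\in[1/7,1]$, computable in randomized time $\mathrm{poly}(q)$, with the following property. Let $M\ge1$ and $0\le t\le m$ be integers with $(4M+2)(m+1)\le p_*$. For every $F:\{\pm1\}^m\to\{\pm1\}$ there is a target $f$ such that*

$$\big|(1-\gamma)E_n(f)-(1-\theta)-\theta\,W^{>t}[F]\big|\le4\cdot100^{-M}. \tag{S12}$$

*The target is computed by an explicit circuit of size $\mathrm{poly}(q)$ with at most $q$ calls to $F$.*

*Proof.* Let $\kappa'=\kappa$ for the fully-connected network and $\kappa'=d\kappa$ for the convolutional network, so $\tau\le\kappa'\le2$. Using Lemma III.1, choose $p_*\le D$ with $n\lambda_{p_*}\ge\kappa'/2$ and $n\lambda_p\le2\kappa'$ for all $p>p_*$. Lemma I.3 gives $p_*=\Omega(\log n)$.

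Put $\psi_p=(\kappa'/(\kappa'+n\lambda_p))^2$ and consider $p\equiv p_*\pmod 2$. By Lemma I.3, $\psi_p\le4\cdot100^{-M}$ if $p\le p_*-2M$, and $\psi_p\ge1-4\cdot100^{-M}$ if $p\ge p_*+2M+2$.

Define a function $g$ of $q$ coordinates as follows. Replace each variable of $F$ by a product of $4M+2$ coordinates, using disjoint blocks. Then multiply by the parity of $p_*-2M-(4M+2)t\ge2$ further coordinates, including the first and the last. At most $2p_*\le q$ coordinates are used. A Fourier set $S$ of $F$ becomes a Fourier set of $g$ of size

$$p_*-2M+(4M+2)(|S|-t).$$

Consequently $\sum_S\hat g(S)^2\psi_{|S|}$ is within $4\cdot100^{-M}$ of $W^{>t}[F]$. For the fully-connected network, take $f=g$ and $\theta=1$.

For the convolutional network, let $g_a$ be $g$ applied to patch $a$. Let $q'$ be the largest odd integer at most $q$, and take $f=\mathrm{Maj}(g_1,\dots,g_{q'})$. Expand the majority as a multilinear polynomial. Its linear part is $w\sum_{a\le q'}g_a$, where $q'w^2\ge2/\pi$ [26].

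In a product of several $g_a$, every monomial contains the first coordinate of the first patch involved and the last coordinate of the last. No patch contains both, so $\Lambda$ annihilates these products. The functions $g_a$ have disjoint Fourier supports, and each of their Fourier sets lies in exactly one patch.

The projection of the linear part is $(wq'/d)\sum_{a\in\mathbb Z_d}g_a$. Its squared norm is $\theta=w^2q'^2/d\ge1/7$. The spectral measure of $f$ therefore gives mass $\theta\hat g(S)^2$ to $\lambda_{|S|}/d$ for each $S$, and the remaining mass to zero. This proves Eq. S12. ∎

### B. Targets given as black boxes

The next proof combines a signed witness, in the spirit of the pattern matrix method [29], with the rounding of Gaussian fields used for Forrelation [30].

**Lemma IV.2.** *There is an absolute constant $\epsilon_1>0$ such that, for odd $m$, estimating $W^{>m/2}[F]$ to accuracy $\epsilon_1$ with probability $0.6$ requires $2^{\Omega(m)}$ classical queries to $F$.*

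*Proof.* Fix a smooth nonzero function $a\ge0$ supported in $[\pi/4,3\pi/4]$. For $j\in\mathbb Z+\frac12$, put $A(j)=\int a(\omega)\sin(j\omega)\,\mathrm d\omega$. This sequence is odd and absolutely summable. Summing the sines and applying the Riemann–Lebesgue lemma gives

$$\sum_{j>0}A(j)=\int\frac{a(\omega)}{2\sin(\omega/2)}\,\mathrm d\omega>0.$$

For $S\subseteq[m]$, define $\nu(S)=A(|S|-m/2)\big/\binom m{(m-1)/2}$. Then $\sum_S\nu(S)=0$. By dominated convergence, $\sum_S|\nu(S)|$ and $\sum_{|S|>m/2}\nu(S)$ tend to positive constants. For every $u\in\{\pm1\}^m$,

$$\sum_S\nu(S)u^S=\binom m{(m-1)/2}^{-1}\operatorname{Im}\int a(\omega)e^{-im\omega/2}\prod_{l=1}^m(1+u_le^{i\omega})\,\mathrm d\omega.$$

This has magnitude $2^{-\Omega(m)}$, since $|1\pm e^{i\omega}|\le2\cos(\pi/8)$ on the support of $a$.

Normalize the positive and negative parts of $\nu$ to probability distributions $\nu_\pm$. The probabilities they assign to $|S|>m/2$ differ by at least a constant $\Delta_0>0$. Their transforms $\Gamma_\pm(u)=\sum_S\nu_\pm(S)u^S$ differ by at most $2^{-\Omega(m)}$ everywhere.

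Let $Y_\pm$ be the centered Gaussian field on $\{\pm1\}^m$ with covariance $b\,\Gamma_\pm(uu')+(1-b)\mathbf 1[u=u']$. Here $uu'$ is the coordinatewise product, and $b\le1/2$ is a small positive constant. Set $F_\pm=\operatorname{sign}Y_\pm$. Then

$$\mathbb EF_\pm(u)F_\pm(u')=\tfrac2\pi\arcsin\big(b\,\Gamma_\pm(uu')\big)+\big(1-\tfrac2\pi\arcsin b\big)\mathbf 1[u=u'].$$

The Fourier coefficients of this function of $uu'$ are $\mathbb E\hat F_\pm(S)^2$. The series of $\arcsin$ has nonnegative coefficients, and each power of $\Gamma_\pm$ is the transform of a probability distribution. For small enough $b$, it follows that

$$\mathbb EW^{>m/2}[F_+]-\mathbb EW^{>m/2}[F_-]\ge\tfrac2\pi\big(b\Delta_0-(\arcsin b-b)\big)=:\Delta_1>0.$$

Take $\epsilon_1=\Delta_1/10$. A median of constantly many runs, clipped to $[0,1]$, has mean absolute error at most $\Delta_1/5$. Its transcripts on $F_+$ and $F_-$ must therefore have total variation distance at least $\Delta_1/2$.

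Now fix the algorithm's random coins and let it make $T$ distinct adaptive queries to the real-valued field itself. The density of a sequence of answers is the Gaussian density at the points queried along that sequence. The two covariance matrices satisfy $\Sigma_\pm\succeq I/2$ and $\|\Sigma_+-\Sigma_-\|\le T2^{-\Omega(m)}$. The log-likelihood ratio thus has magnitude at most

$$T^22^{-\Omega(m)}\big(1+2\max_uY(u)^2\big).$$

Since $\mathbb E\max_uY(u)^2=O(m)$, the relative entropy of the transcripts is $O(mT^2)2^{-\Omega(m)}$. Pinsker's inequality forces $T=2^{\Omega(m)}$. ∎

**Theorem IV.3 (Exponential separation).** *There is an absolute constant $\epsilon_0>0$ with the following property. In the exponential regime, a classical algorithm that estimates $R_n(f)$ to accuracy $\epsilon_0$ with probability $2/3$, for every $f$, makes $n^{\Omega(1)}$ queries. This holds even if it may both evaluate $f$ at adaptively chosen points and read examples of the training set, at one query each.*

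*Proof.* Reading a new training example is simulated by evaluating $f$ at a uniform point. By Theorem II.2, the algorithm estimates $E_n(f)$ to accuracy $\epsilon_0+o(1)$ with probability $2/3-o(1)$.

Take $\epsilon_0=\epsilon_1/20$ and a constant $M$ with $4\cdot100^{-M}\le\epsilon_0$. Apply Lemma IV.1 with odd $m=\Omega(\log n)$ and $t=(m-1)/2$. Since $1-\gamma\le1$ and $\theta\ge1/7$, Eq. S12 yields $W^{>m/2}[F]$ to accuracy $\epsilon_1$. By Lemma IV.2, the number of queries to $f$ is at least $2^{\Omega(m)}/q=n^{\Omega(1)}$. ∎

**Corollary IV.4 (Stored data do not suffice).** *A quantum algorithm with the same guarantee, whose only access to $f$ is through superposition queries to the training set, makes $n^{\Omega(1)}$ queries.*

*Proof.* We use Zhandry's small-range theorem [31]. Replace a table of i.i.d. entries by one whose entries are drawn uniformly from a pool of $N$ i.i.d. values. The output distribution of a $T$-query algorithm then changes by $O(T^3/N)$ in total variation.

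A classical algorithm with $O(T^3)$ labeled examples and unlimited time can therefore reproduce the quantum output to within $0.01$. It estimates $E_n(f)$ with probability above $0.6$, and the preceding proof applies. ∎

### C. Targets given as circuits

Let $\mathbb G$ be a group of known prime order $P$, with unique $\ell$-bit encodings and multiplication in time $\mathrm{poly}(\ell)$. The DDH problem gives $g_i=g^{a_i}$ for $i=1,\dots,4$, where $g$ is a generator and $a_1=1$. It asks whether $\Delta=a_1a_4-a_2a_3$ vanishes modulo $P$. We may assume that $P$ is large.

**Lemma IV.5 (Diffie–Hellman in the Fourier degree).** *From a DDH instance one can construct, in time $\mathrm{poly}(\ell)$, a circuit for a $\pm1$-valued function $F$ and an integer $Q$ such that*

$$Z=\sum_S\hat F(S)^2e^{2\pi\mathrm i|S|/Q}$$

*satisfies $|Z|\ge0.9$ if $\Delta\equiv0\pmod P$, and $|Z|\le0.1$ otherwise.*

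*Proof.* In this proof, input variables take values in $\{0,1\}$, and Fourier sets are identified with bit strings.

*Step 1: a Fourier sample that contains phase estimates.* Let $J=2\ell$ and $R=O(\log\ell)$. Introduce bits $u_{ijbl}$ for $i\in[4]$, $0\le j\le J$, $b\in\{0,1\}$ and $l\in[R]$. Put

$$G(u)=\prod_{i,j,b,l}g_i^{\,2^ju_{ijbl}},\qquad t(u)=\sum_{i,j,l}u_{ij1l}.$$

Let $\mathrm{enc}(u)$ be the encoding of the pair $(G(u),\ t(u)\bmod2)$ followed by its bitwise complement. Its Hamming weight does not depend on $u$. With a further string $\omega$ of the same length, define

$$F_0(u,\omega)=(-1)^{\lfloor t(u)/2\rfloor+\omega\cdot\mathrm{enc}(u)}.$$

In a Fourier sample $(S,S')$ of $F_0$, the string $S'$ is a value of $\mathrm{enc}$, so its weight is fixed.

To find the law of $S$, let $s$ be uniform in $\mathbb Z_P$ and put $\vartheta_{ij}=2^jsa_i/P$. Then

$$\begin{aligned}\mathbb E_\omega F_0(u,\omega)F_0(u',\omega)&=\mathbf 1[G(u)=G(u')]\ \operatorname{Re}\,\mathrm i^{\,t(u)-t(u')}\\&=\operatorname{Re}\,\mathbb E_s\exp\Big(2\pi\mathrm i\sum_{i,j,b,l}(\vartheta_{ij}+b/4)(u_{ijbl}-u'_{ijbl})\Big).\end{aligned}$$

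The probability of $S$ is the average of this expression times $(-1)^{S\cdot(u+u')}$ over $u$ and $u'$. For each $s$, the average factorizes over the bits. Hence $S$ can be generated by choosing $s$ and then drawing independent bits with

$$\mathbb E\big[(-1)^{S_{ijbl}}\,\big|\,s\big]=\cos2\pi(\vartheta_{ij}+b/4).$$

*Step 2: a quadratic form with local terms.* We follow Kitaev's phase estimation [24], but decode each digit separately. The $2R$ bits with given $i,j$ estimate the cosine and sine of $2\pi\vartheta_{ij}$. They therefore determine a rational estimate $\hat\vartheta_{ij}\in[0,1)$. By Hoeffding's inequality, we can choose $R=O(\log\ell)$ so that, with probability $0.99$, all these estimates are within $1/8$ of the true phases modulo one.

Let $k_{ij}$ be the integer nearest to $2\hat\vartheta_{ij}-\hat\vartheta_{i,j+1}$, and define

$$X_i=\sum_{j<J}2^{-j-1}k_{ij},\qquad\Phi(S)=P\,(X_1X_4-X_2X_3).$$

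When the estimates are accurate, choose real numbers $x_{ij}\equiv\vartheta_{ij}\pmod1$ within $1/8$ of $\hat\vartheta_{ij}$. Then $2x_{ij}-x_{i,j+1}$ is an integer, and it equals $k_{ij}$. The sum telescopes to $X_i=x_{i0}-2^{-J}x_{iJ}$. Each $Px_{i0}$ is an integer congruent to $sa_i$ modulo $P$, so

$$\Phi(S)\equiv s^2\Delta/P+O(2^{-\ell})\pmod1. \tag{S13}$$

*Step 3: turning the form into a degree.* The function $\Phi$ is a sum of $2J^2$ terms, each depending on at most $8R$ bits of $S$. Expanding each term in parities gives, in polynomial time,

$$\Phi(S)=\phi_0+\sum_{T\in\mathcal T}\phi_T\,(T\cdot S\bmod2).$$

Here $\mathcal T$ is a list of $\mathrm{poly}(\ell)$ nonzero strings, which we enlarge to contain all unit vectors. Let $Q=1000|\mathcal T|$. Choose $N_T\in\{1,\dots,Q\}$ with $N_T/Q$ within $1/Q$ of $\phi_T$ modulo one.

Introduce bits $y_{T,1},\dots,y_{T,N_T}$ for each $T$, and set

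$$F(y,\omega)=F_0\Big(\sum_{T,l}y_{T,l}\,T\bmod2,\ \omega\Big).$$

Distinct characters of $u$ become distinct characters of $y$. The character indexed by $S$ acquires degree $\sum_TN_T(T\cdot S\bmod2)$. The size of a Fourier sample of $F$, divided by $Q$, thus equals $\Phi(S)$ plus a fixed constant modulo one, up to an error of $10^{-3}$.

By Eq. S13, $|Z|$ is within $0.03$ of $|\mathbb E_se^{2\pi\mathrm is^2\Delta/P}|$. This normalized Gauss sum has modulus one if $\Delta\equiv0$ and modulus $P^{-1/2}$ otherwise. ∎

**Theorem IV.6 (Hardness for explicit targets).** *Fix $b>0$ and a family of networks in the exponential regime whose depth is computable in time $\mathrm{poly}(q)$. Suppose that a randomized classical algorithm, given a circuit for $f$, estimates $R_n(f)$ to accuracy $d^{-b}$ with probability $2/3$, in time polynomial in $d$ and the circuit size. Then DDH is solvable in randomized polynomial time in every family of groups as above.*

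*Proof.* Construct $F$ and $Q$ by Lemma IV.5, and let $m=\mathrm{poly}(\ell)$ be the number of variables of $F$. Take $M=m$ in Lemma IV.1. Choose $q=\mathrm{poly}(m)$ large enough that $p_*\ge(4M+2)(m+1)$ and $d^{-b}\le m^{-2}$.

For each $0\le t\le m$, build the target of Lemma IV.1 and run the assumed algorithm. By Theorem II.2, a median of $O(\log m)$ runs estimates $E_n(f)$ to accuracy $O(m^{-2})$, with failure probability $o(1/m)$. Lemma III.1 supplies $\gamma$ to sufficient accuracy, and Eq. S12 then gives $W^{>t}[F]$ to accuracy $O(m^{-2})$.

Consecutive differences of these values are the Fourier weights at each degree. They determine $Z$ to accuracy $O(1/m)$, which decides the instance. ∎

By Theorem III.2, the estimation problem in Theorem IV.6 is solvable in quantum polynomial time.
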